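# Dynamic Regret of Linear Mixture MDPs against Oblivious Adversaries: From $d$ to $\sqrt{d\log(SA)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic linear mixture MDPs with $S$ states, $A$ actions, an unknown $d$-dimensional transition kernel, and full-information rewards chosen by an oblivious adversary. Over $K$ episodes of length $H$, the best known static and dynamic regret bounds contain a term $d\sqrt{H^3K}$. This term is usually called minimax optimal, but the matching lower bound uses exponentially many actions. We replace it by $\sqrt{dH^3K\chi}+d^2H^3$, where $\chi=\min\{d,\ \log(SA),\ H\log A\}$.

For MDPs of polynomial size with a fixed initial state, we obtain dynamic regret $\widetilde{\mathcal O}(\sqrt{dH^3K}+H\sqrt{KP_T}+d^2H^3)$ without knowing the path length $P_T$ of the compared policies. A policy optimization variant attains $\widetilde{\mathcal O}(H^2\sqrt{(d+P_T)K\log A}+d^2H^3)$ for every finite $S$. When $K\ge d^3H^3$, $S\ge dH^2$ and $P_T\le K$, our lower bounds show that the first guarantee is optimal up to logarithms. They also show that the minimax regret for one fixed, known reward is then $\widetilde\Theta(\sqrt{dH^3K\chi})$. The main tool is a relay of learners, each of which is rewarded for collecting data that only its successor may read.

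## 1 Introduction

Linear mixture MDPs [5] are a basic model of reinforcement learning with function approximation. The transition kernel at each step is an unknown linear combination of $d$ known functions. For a fixed reward, Zhou et al. [6] prove regret $\widetilde{\mathcal O}(d\sqrt{H^3K})$ when $d\ge H$ and $K$ is large, together with a lower bound of that order. He et al. [8] obtain the same rate for adversarial rewards that are revealed after each episode.

When rewards change, the best fixed policy can be a weak benchmark. Li, Zhao and Zhou [1] therefore study the *dynamic regret*

$$\text{D-Regret}(K)=\sum_{k=1}^K V_{k,1}^{\pi_k^c}(s_{k,1})-\sum_{k=1}^K V_{k,1}^{\pi_k}(s_{k,1})\tag{1}$$

against arbitrary policies $\pi_1^c,\dots,\pi_K^c$. Given their path length $P_T$, the algorithm of [1] has dynamic regret of order

$$\sqrt{dH^4K+d^2H^3K}+\sqrt{H^4(K+P_T)(1+P_T)}\tag{2}$$

up to logarithms. In [2], the same authors obtain $d\sqrt{H^3K}+\sqrt{HK(H+\bar P_T)}$ without prior knowledge, where $\bar P_T$ is the path length of the occupancy measures. Both papers conclude that the dependence on $d$ is optimal.

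The upper and lower bounds behind this conclusion treat the size of the MDP differently. The upper bound of [1] suppresses $\log A$, and that of [2] also suppresses $\log S$. The hard instance of [6], on which the lower bounds rest, has $2^{d-1}$ actions, so its $\log A$ is of order $d$. This leaves open the price of an unknown kernel when the suppressed factors are small.

We determine this price for oblivious adversaries and large $K$. It is $\sqrt{dH^3K\chi}$, where

$$\chi=\min\{d,\ \log(SA),\ H\log A\}.$$

Our results are listed below for a fixed initial state. Each upper bound has an additional term $\widetilde{\mathcal O}(d^2H^3)$.

1. If $S$ and $A$ are polynomial in $d,H,K$, the dynamic regret is $\widetilde{\mathcal O}(\sqrt{dH^3K}+\sqrt{HK(H+\bar P_T)})$, with $\bar P_T$ unknown (Theorem 2). This improves the first term of [2] by $\sqrt d$.
2. For every finite $S$, policy optimization attains $\widetilde{\mathcal O}(H^2\sqrt{(d+P_T)K\log A})$, with $P_T$ unknown (Theorem 4). In the convention of [1], this deletes $d^2H^3K$ from (2).
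3. For a fixed known reward, the regret is $\widetilde{\mathcal O}(\sqrt{dH^3K\chi})$ (Theorem 4). The improvement therefore also applies to the setting of [5, 6].
4. For $S\ge dH^2$ and $K\ge d^3H^3$, results 1 and 3 are optimal up to logarithms (Theorem 3). In particular, each of the three expressions in $\chi$ is the correct one in some regime.

The guarantees of [1, 2] allow adaptive adversaries, and ours do not. There are three technical obstacles.

- **Adaptive sampling inflates confidence intervals by $\sqrt d$.** In bandits this can be avoided by eliminating actions in stages [10, 11]. Under dynamic regret, a policy that has done badly may be the next comparator, so it cannot be eliminated. We instead run $\mathcal O(\log K)$ learners in a chain. Each takes its sharp estimates from its predecessor's data, pays a penalty for their uncertainty, and earns a bonus for reducing its successor's uncertainty. For every comparator, the penalties and bonuses telescope.
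- **Value functions depend on the data.** A union bound over states and actions does not cover the directions queried by value-targeted regression. We estimate the whole next-state distribution, weighting each outcome by the inverse of an upper bound on its probability. One event per state-action pair then controls all value functions, with the correct variance factor.
- **The state space may be too large for a union bound.** We allow the confidence sets to fail at some pairs and show that no policy is likely to visit them. This replaces $\log(SA)$ by $H\log A$.

**Notations.** We write $[n]=\{1,\dots,n\}$, $[y]_+=\max\{y,0\}$ and $\|v\|_\Lambda=\sqrt{v^\top\Lambda v}$. The notation $\widetilde{\mathcal O}$ hides only polylogarithmic factors in $d,H,K$, the norm bound $B$ and the inverse failure probability $1/\delta$. It does not hide $\log S$ or $\log A$ unless $S$ and $A$ are polynomial in these parameters.

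## 2 Related Work

**Linear mixture MDPs.** Value-targeted regression [5] and its variance-weighted versions [6, 24] give regret linear in $d$. So do their extensions to adversarial rewards [7, 8] and, recently, to constraints [9]. Li et al. [19] use all next states in the regression, under bandit feedback and with regret polynomial in $S$. Our estimator also uses all next states, and it down-weights uncertain samples as in [24]. To our knowledge, no earlier bound for this model has a leading term of order $\sqrt{dK}$ with logarithmic dependence on $S,A$ and polynomial dependence on $H$.

**Adaptive sampling.** Auer [10] and Chu et al. [11] obtain $\sqrt d$ dependence for linear bandits with finitely many actions and oblivious contexts. They keep several data sets, arranged so that the design of each is independent of its own noise. We take this principle from them. The cancellation of penalties and bonuses that replaces their elimination step appears to be new. Lattimore [13] shows that the $\sqrt d$ inflation is unavoidable for general adaptive designs, and Jin [14] studies adaptively chosen action sets.

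For tabular adversarial MDPs, Tiapkin et al. [20] and Schlisselberg et al. [21] remove a factor $\sqrt S$ from the static regret. Our bounds, applied with $d=S^2A$, do not recover theirs.

**Dynamic regret.** Known transitions are treated in [4] and unknown linear mixture transitions in [1, 2, 3]. Our policy updates use existing techniques. The global update combines mirror descent over optimistic occupancy measures [15], fixed share [16] and a pool of step sizes [2, 4]. The local update combines interval regret [18] with the argument of Luo and Schapire [17] for changing comparator weights.

## 3 Problem Setup

The state and action spaces $\mathcal S,\mathcal A$ are finite, with $A\ge2$, and there are $K\ge2$ episodes. Before the interaction, an *oblivious* adversary fixes initial states $s_{k,1}$ and rewards $r_{k,h}:\mathcal S\times\mathcal A\to[0,1]$. It may know the kernel and the algorithm. In episode $k$ the learner sees $s_{k,1}$, runs a Markov policy $\pi_k$ for $H$ steps, and observes the trajectory. It then observes the whole function $r_k$.

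**Definition 1 (Linear Mixture MDPs).** For a known map $\phi$ into $\mathbb R^d$ and a known $B\ge1$, the kernel is $\mathbb P_h(s'\mid s,a)=\phi(s'\mid s,a)^\top\theta_h$ with unknown $\|\theta_h\|_2\le B$. Moreover, $\|\sum_{s'}\phi(s'\mid s,a)V(s')\|_2\le1$ for all $(s,a)$ and all $V:\mathcal S\to[0,1]$.

**Dynamic Regret.** Let $\mathcal V_k(\mathbb P',\pi,g)$ be the expected total reward of policy $\pi$ from $s_{k,1}$, under kernel $\mathbb P'$ and reward $g$. The values in (1) are $V^\pi_{k,1}(s_{k,1})=\mathcal V_k(\mathbb P,\pi,r_k)$. Let $q^\pi_{k,h}$ be the law of $(s_h,a_h)$ under $\mathbb P$ and $\pi$, starting from $s_{k,1}$. The two path lengths are

$$P_T=\sum_{k=2}^K\sum_{h=1}^H\max_s\|\pi^c_{k,h}(\cdot\mid s)-\pi^c_{k-1,h}(\cdot\mid s)\|_1,\qquad \bar P_T=\sum_{k=2}^K\sum_{h=1}^H\big\|q^{\pi^c_k}_{k,h}-q^{\pi^c_{k-1}}_{k-1,h}\big\|_1 .$$

If the initial state is fixed, then $\bar P_T\le HP_T$ [4].

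## 4 Optimal Dynamic Regret by a Relay of Learners

Algorithm 1 maintains $J=\lceil\log_2(K+1)\rceil$ learners and follows learner $j$ with probability $\lambda_j=2^{j-1}/(2^J-1)$. Each learner divides its trajectories between a *private* set and a *handover* set. It never reads its own handover set. Section 4.1 describes the policy updates, and Section 4.2 describes the estimates.

> **Algorithm 1** RELAY
>
> **Input:** $\delta\in(0,1)$, a number $N\in\{SA,\ \min(SA,A^H)\}$, and $J$ copies of an actor.
>
> For $k=1,\dots,K$:
> 1. Observe $s_{k,1}$. For each $j$, compute the confidence sets $\mathcal P_k^j$ and the uncertainty $c_k^j$ of Section 4.2.
> 2. Give $s_{k,1}$ and $\mathcal P_k^j$ to actor $j$, which returns a policy $\pi_k^j$.
> 3. Draw $j_k\sim\lambda$ and run $\pi_k=\pi_k^{j_k}$.
> 4. Toss a fair coin to place the trajectory in the private or the handover set of learner $j_k$.
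> 5. Observe $r_k$ and give every actor $j$ the reward $g_k^j$ in (3).

### 4.1 Policy Improvement Phase

For each $(h,s,a)$, learner $j$ holds a nonempty closed convex set $\mathcal P^j_{k,h}(s,a)$ of next-state distributions. It also holds a number $c^j_{k,h}(s,a)\in[0,1]$, which measures how poorly its data cover that pair. With $c_k^0\equiv1$, its modified reward is

$$g_k^j=r_k-c_k^{j-1}+2c_k^j\in[-1,3].\tag{3}$$

An *actor* is a deterministic online procedure. It receives $s_{k,1}$ and $\mathcal P^j_k$, and outputs $\pi_k^j$. It then receives $g_k^j$ and names a kernel $\widetilde{\mathbb P}_k^j$ whose rows lie in $\mathcal P_k^j$. Define

$$\mathrm{Reg}^j=\sum_{k=1}^K\Big[\mathcal V_k(\mathbb P,\pi_k^c,g_k^j)-\mathcal V_k(\widetilde{\mathbb P}_k^j,\pi_k^j,g_k^j)\Big],\qquad \mathrm{Err}_k^j=\mathcal V_k(\widetilde{\mathbb P}_k^j,\pi_k^j,g_k^j)-\mathcal V_k(\mathbb P,\pi_k^j,r_k).$$

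Since $\lambda_{j+1}=2\lambda_j$, the comparator's bonus at level $j$ cancels its penalty at level $j+1$. This gives the following decomposition. All proofs are in Appendix A.

**Lemma 1.** *For all compared policies,*

$$\sum_{k}\sum_j\lambda_j\Big[\mathcal V_k(\mathbb P,\pi_k^c,r_k)-\mathcal V_k(\mathbb P,\pi_k^j,r_k)\Big]\le H+\sum_j\lambda_j\Big(\mathrm{Reg}^j+\sum_k\mathrm{Err}_k^j\Big).$$

**The global actor.** Drop the index $j$ and let $n=S^2AH$. Consider all occupancy measures $q_h(s,a,s')$ generated from $s_{k,1}$ by a policy and a kernel with rows in $\mathcal P_k$. After division by $H$ they form a subset $\mathcal X_k$ of the simplex in $\mathbb R^n$. It is closed and convex, because it is defined by the flow equations and the conditions $q_h(s,a,\cdot)\in\operatorname{cone}\mathcal P_{k,h}(s,a)$.

Let $l_k=(3-g_k)/4\in[0,1]^n$. For each $\eta\in\{2^{-1},\dots,2^{-J}\}$, start from the uniform vector $y_1$ and iterate

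$$x_k=\arg\min_{x\in\mathcal X_k}D_{\rm KL}(x\|y_k),\qquad y_{k+1}=\Big(1-\frac1K\Big)\frac{x_k\odot e^{-\eta l_k}}{\langle x_k,e^{-\eta l_k}\rangle}+\frac{\mathbf 1}{nK}.\tag{4}$$

Average these $J$ points using Hedge with learning rate $\sqrt{8\ln J/K}$. Output a policy and a kernel that generate the average.

**Lemma 2.** *If the rows of $\mathbb P$ lie in $\mathcal P_k^j$ for all $k$, the global actor has $\mathrm{Reg}^j=\mathcal O\big(\sqrt{HK(H+\bar P_T)\log(SAHK)}\big)$.*

### 4.2 Policy Evaluation Phase

Let $\iota=\ln(3dBHK/\delta)$ and $\ell_0=\ln(10JHK/\delta)$. For a sufficiently large absolute constant $C$, set

$$\alpha=C\sqrt{d\iota},\qquad \beta=11\sqrt{\min\{\ell_0+\ln N,\ d\ell_0\}},\qquad \kappa=\max\Big\{12H^2\alpha^2,\ \frac{\beta}{\iota}\sqrt{\frac{HK}d}\Big\}.\tag{5}$$

In particular, $\alpha\ge\max\{100,\beta\}$. Here $\alpha$ is the usual confidence radius for adaptive data, and $\beta$ is the smaller radius that the relay permits.

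Fix a learner $j$ and a step $h$, and write $x=(s,a)$. Sums over $s'$ run over $\mathcal S_x=\{s':\phi(s'\mid x)\ne0\}$. Each episode $i$ played by learner $j$ supplies a matrix $X_i$ and a vector $z_i$, defined in (6). With $\Lambda_1=B^{-2}\mathbf I$ and sums over $i<k$, let

$$\Lambda_k=\Lambda_1+\sum_{\text{private}}X_i,\quad \check\theta_k=\Lambda_k^{-1}\sum_{\text{private}}z_i,\qquad \Sigma_k=\Lambda_1+\sum_{\text{handover}}X_i,\quad \hat\theta_k=\Sigma_k^{-1}\sum_{\text{handover}}z_i .$$

The following quantities use private data only:

$$w_k(s'\mid x)=\alpha\|\phi(s'\mid x)\|_{\Lambda_k^{-1}},\qquad \mu_k(s'\mid x)=[\phi(s'\mid x)^\top\check\theta_k]_++w_k(s'\mid x),$$

$$\Phi_k(x)=\sum_{s'}\frac{\phi(s'\mid x)\phi(s'\mid x)^\top}{\mu_k(s'\mid x)},\qquad t_k(x)=\operatorname{tr}\big(\Lambda_k^{-1}\Phi_k(x)\big),$$

$$\gamma_k(x)=\min\{t_k(x),\alpha^{-2}\},\qquad c_k(x)=\min\{1,\kappa t_k(x)\}.$$

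The measure $\mu_k$ is an upper confidence bound on the kernel, so $\Phi_k(x)$ approximates the Fisher information of a transition from $x$. If the learner moves from $x$ to $s'$ at step $h$ of episode $k$, it records

$$X_k=\omega\,\Phi_k(x),\qquad z_k=\omega\,\frac{\phi(s'\mid x)}{\mu_k(s'\mid x)},\qquad\text{where }\omega=\frac{\gamma_k(x)}{t_k(x)}\le1.\tag{6}$$

Now restore the index $j$. The set $\mathcal P^j_{k,h}(x)$ consists of the distributions $p$ on $\mathcal S_x$ that satisfy

$$|p(s')-\phi(s'\mid x)^\top\check\theta_k^j|\le w_k^j(s'\mid x)\quad\text{for all }s',\tag{7}$$

$$\sum_{s'}\frac{\big(p(s')-\phi(s'\mid x)^\top\hat\theta_k^{j-1}\big)^2}{\mu_k^{j-1}(s'\mid x)}\le\beta^2\,t_k^{j-1}(x).\tag{8}$$

Condition (8) is omitted for $j=1$. If no distribution qualifies, we use all distributions on $\mathcal S_x$.

The next lemma shows that the true kernel satisfies (7). It also shows that a learner can judge the coverage of its handover data without reading them.

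**Lemma 3 (Private Data).** *With probability at least $1-\delta/5$, the following event $\mathcal E$ holds: for all $j,h,k$,*

$$\|\check\theta_k-\theta_h\|_{\Lambda_k}\le\alpha\qquad\text{and}\qquad\Lambda_k\preceq4\Sigma_k.$$

Call $(h,x)$ *bad* in episode $k$ if $\mathbb P_h(\cdot\mid x)$ violates (8) for some $j$. Define

$$\zeta_k=\max_\pi\sum_{(h,x)\text{ bad in episode }k}q^\pi_{k,h}(x).$$

**Lemma 4 (Handover Data).** *With probability at least $1-2\delta/5$, the event $\mathcal E$ holds and $\sum_k\zeta_k\le1$. If $N=SA$, then on the same event no pair is ever bad.*

Lemma 4 is where obliviousness is needed. An adaptive adversary could pass the handover trajectories back to their collector through the rewards.

Finally, the penalty in (3) absorbs the error of the inherited estimate. What remains is controlled by the learner's own expected information,

$$I_k^j=\sum_{h,x}q^{\pi_k^j}_{k,h}(x)\,\gamma^j_{k,h}(x).$$

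**Lemma 5.** *On $\mathcal E$, for every actor and all $j,k$,*

$$\mathrm{Err}_k^j\le\frac{40\beta^2H^2}{\kappa}+4\kappa I_k^j+6H\zeta_k .$$

### 4.3 Regret Guarantee: Upper and Lower Bounds

**Theorem 1.** *Against an oblivious adversary, and for any actor, the following holds with probability at least $1-\delta$. The conclusions of Lemma 4 are true, and simultaneously for all compared policies,*

$$\text{D-Regret}(K)\le\sum_j\lambda_j\mathrm{Reg}^j+\widetilde{\mathcal O}\Big(\sqrt{dH^3K\min\{d,\log N\}}+d^2H^3\Big).$$

**Theorem 2.** *Run Algorithm 1 with the global actor and $N=SA$ against an oblivious adversary. With probability at least $1-\delta$, simultaneously for all compared policies,*

$$\text{D-Regret}(K)\le\widetilde{\mathcal O}\Big(\sqrt{dH^3K\min\{d,\log(SA)\}}+\sqrt{HK(H+\bar P_T)\log(SA)}+d^2H^3\Big).$$

**Remark 1 (computation).** Each step consists of linear algebra and convex programs of size polynomial in $S,A,H,d,K$. We assume that these programs are solved exactly.

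**Theorem 3.** *Let $d\ge2$, $H\ge4$, $B\ge3$, $A\ge2$, $S\ge dH^2$ and $K\ge d^2H$. For every algorithm, each of the following holds on some linear mixture MDP with these parameters and a fixed initial state.*

*(a) For a fixed known reward, the expected static regret is*

$$\Omega\Big(\sqrt{dH^3K\min\big\{d,\ \log\tfrac{SA}{dH^2},\ H\log A\big\}}\Big).$$

*(b) For any $\Gamma\in[0,K]$, there are oblivious rewards and compared policies with $P_T\le\Gamma$ and $\bar P_T\le H\Gamma$ whose expected dynamic regret is $\Omega(H\sqrt{K(1+\Gamma)})$.*

**Remark 2 (optimality).** The minimum in (a) is within a factor $\mathcal O(\log(dH))$ of $\chi$. The term $d^2H^3$ is dominated once $K\ge d^3H^3$. In that range, for polynomial $S\ge dH^2$, polynomial $A$ and $P_T\le K$, the minimax dynamic regret with a fixed initial state is

$$\widetilde\Theta\big(\sqrt{dH^3K}+H\sqrt{KP_T}\big).$$

## 5 Dynamic Regret Independent of the State Space

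With $N=\min\{SA,A^H\}$, the estimation term in Theorem 1 stays bounded as $S$ grows. We now give actors with the same property. Both evaluate their policy by

$$\widetilde Q_{k,h}(s,a)=g_{k,h}(s,a)+\max_{p\in\mathcal P_{k,h}(s,a)}\langle p,\widetilde V_{k,h+1}\rangle,\qquad \widetilde V_{k,h}(s)=\langle\pi_{k,h}(\cdot\mid s),\widetilde Q_{k,h}(s,\cdot)\rangle,\tag{9}$$

with $\widetilde V_{k,H+1}=0$. The maximizers form $\widetilde{\mathbb P}_k$.

The *local actor* sets $\rho_{k,h}(s,a)=(\widetilde Q_{k,h}(s,a)-\widetilde V_{k,h}(s))/(4H)$ and plays

$$\pi_{k,h}(a\mid s)\ \propto\sum_{\eta\in\{2^{-1},\dots,2^{-J}\}}\ \sum_{\tau=1}^k\eta\prod_{i=\tau}^{k-1}\big(1+\eta\rho_{i,h}(s,a)\big).\tag{10}$$

If $r_k$ is announced before episode $k$, then $g_k$ is also known in advance. The *greedy actor* then chooses $\pi_{k,h}$ greedily in (9), for $h=H,\dots,1$.

**Lemma 6.** *On $\mathcal E$, the greedy actor has $\mathrm{Reg}^j\le4H\sum_k\zeta_k$, and the local actor has*

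$$\mathrm{Reg}^j\le12\sqrt{H^3K(H+\bar P_T)\ln(AJK)}+4H\sum_k\zeta_k .$$

**Theorem 4.** *Run Algorithm 1 with $N=\min\{SA,A^H\}$ against an oblivious adversary. Each statement below holds with probability at least $1-\delta$.*

*(a) With the local actor, simultaneously for all compared policies,*

$$\text{D-Regret}(K)\le\widetilde{\mathcal O}\Big(\sqrt{dH^3K\chi}+\sqrt{H^3K(H+\bar P_T)\log A}+d^2H^3\Big).$$

*(b) If each reward is announced before its episode, the greedy actor has regret $\widetilde{\mathcal O}(\sqrt{dH^3K\chi}+d^2H^3)$ against the optimal policies of the individual episodes.*

For a fixed initial state, (a) gives result 2 of the introduction, because $\chi\le H\log A$ and $\bar P_T\le HP_T$. Part (b) includes a fixed known reward. Under the assumptions of Theorem 3 and for $K\ge d^3H^3$, the minimax regret of that problem has three regimes:

- If $\log(SA)$ is the smallest term in $\chi$, it is $\widetilde\Theta(\sqrt{dH^3K\log(SA)})$.
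- If $H\log A$ is the smallest, it is $\widetilde\Theta(H^2\sqrt{dK\log A})$.
- If $d$ is the smallest, it is the previously known $\widetilde\Theta(d\sqrt{H^3K})$.

## 6 Conclusion and Future Work

For oblivious rewards and sufficiently many episodes, learning a linear mixture kernel costs $\sqrt{dH^3K\chi}$ up to logarithms. This cost is added to the cost of tracking a changing comparator. The familiar rate $d\sqrt{H^3K}$ is necessary only when both $SA$ and $A^H$ are exponential in $d$, up to logarithmic factors in the exponent.

Our results leave open whether the term $d^2H^3$ can be made linear in $d$. They do not cover adaptive adversaries or bandit feedback, and the running time is polynomial in $S$. We also do not claim that the tracking term in Theorem 4(a) is optimal in $H$.

## A Proofs

### A.1 Proof of Lemma 1

We have $\sum_j\lambda_j=1$, $\lambda_{j+1}=2\lambda_j$ and $\lambda_1\le1/K$. Hence, pointwise,

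$$\sum_j\lambda_jg_k^j=r_k-\lambda_1+2\lambda_Jc_k^J\ge r_k-\frac1K.$$

It follows that $\mathcal V_k(\mathbb P,\pi_k^c,r_k)\le H/K+\sum_j\lambda_j\mathcal V_k(\mathbb P,\pi_k^c,g_k^j)$. Add and subtract $\mathcal V_k(\widetilde{\mathbb P}^j_k,\pi_k^j,g_k^j)$, and sum over $k$. ∎

### A.2 Proof of Lemma 2

Let $u_k$ be the normalized occupancy measure of $\pi_k^c$ on triples. Then $u_k\in\mathcal X_k$ and $\sum_{k\ge2}\|u_k-u_{k-1}\|_1=\bar P_T/H$.

Fix $\eta$. The Pythagorean inequality for KL projections gives $\langle u_k,\ln x_k\rangle\ge\langle u_k,\ln y_k\rangle$. Hoeffding's lemma gives $\ln\langle x_k,e^{-\eta l_k}\rangle\le-\eta\langle x_k,l_k\rangle+\eta^2/8$. Substituting both into (4),

$$\eta\langle x_k-u_k,l_k\rangle\le\langle u_k,\ln y_{k+1}-\ln y_k\rangle+\frac{\eta^2}8-\ln\Big(1-\frac1K\Big).$$

The entries of $y_k$ lie in $[1/(nK),1]$. Summation by parts therefore gives

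$$\sum_k\langle x_k-u_k,l_k\rangle\le\frac U\eta+\frac{\eta K}8,\qquad U=2+\Big(1+\frac{\bar P_T}H\Big)\ln(nK).$$

If $U\le K$, some step size in the pool is within a factor two of $\sqrt{U/K}$, and its bound is $\mathcal O(\sqrt{UK})$. If $U>K$, that bound is trivial. Hedge adds at most $\sqrt{K\ln J}$. Multiplying by $4H$ converts this regret to $\mathrm{Reg}^j$. ∎

### A.3 Proof of Lemma 3

Fix $j,h$ and write $\theta=\theta_h$.

**Deterministic facts.** Since $\mu_k\ge w_k$, definition (6) gives

$$\|z_k\|_{\Lambda_k^{-1}}\le\frac1\alpha,\qquad\operatorname{tr}(\Lambda_k^{-1}X_k)=\gamma_k(x)\le\frac1{\alpha^2},\qquad\mathbb E_{s'}[z_k]=X_k\theta.\tag{11}$$

Applying Definition 1 to the indicators of the positive and negative parts of each coordinate shows that $\sum_{s'}\|\phi(s'\mid x)\|_2\le2d$. Also, $w_k\ge\|\phi\|_2/\|\Lambda_k\|^{1/2}$. Thus $\|X_k\|\le2d\|\Lambda_k\|^{1/2}$, and so $\|\Lambda_{k+1}\|^{1/2}\le\|\Lambda_k\|^{1/2}+d$. With $M=2B(1+dK)$, we obtain

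$$\Lambda_1\preceq\Lambda_k,\ \Sigma_k\preceq M^2\Lambda_1\qquad(k\le K+1).\tag{12}$$

Call episode $k$ *valid* if $\|\check\theta_k-\theta\|_{\Lambda_k}\le\alpha$. In a valid episode $\mathbb P_h$ satisfies (7), and therefore

$$\mathbb P_h\le\mu_k\le\mathbb P_h+2w_k,\qquad\mathbb E_{s'}[z_kz_k^\top]\preceq X_k.\tag{13}$$

**A net.** Let $\mathcal N$ be a $(1/M)$-net of the ball of radius $\alpha$, both in the norm $\|\cdot\|_{\Lambda_1}$, with $|\mathcal N|\le(3\alpha M)^d$. By (12), its approximation error is at most $1$ in every $\Lambda_k$-norm and $\Sigma_k$-norm. Put $L=\ln(10JH|\mathcal N|/\delta)$. For $C$ large enough, $L\le\alpha^2/100$.

**Validity.** Fix $v\in\mathcal N$. Consider the valid private episodes $i$ with $\|v\|_{\Lambda_i}\le\alpha$. In these episodes $|v^\top z_i|\le1$. By $e^y\le1+y+y^2$ for $y\le1$, together with (11) and (13), the exponential of the running sum of

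$$v^\top(z_i-X_i\theta)-v^\top X_iv$$

is a supermartingale. By Lemma 7, all these sums stay below $L$, except with probability $\delta/(10JH)$.

On this event, suppose that all episodes before $k$ are valid. Let $\xi=\sum_{\text{private }i<k}(z_i-X_i\theta)$. If $\xi\ne0$, choose $v\in\mathcal N$ approximating $\frac\alpha4\Lambda_k^{-1}\xi/\|\xi\|_{\Lambda_k^{-1}}$. Then $\|v\|_{\Lambda_i}\le\alpha/4+1$ for all $i\le k$, so every earlier private episode enters the sum. Consequently,

$$\Big(\frac\alpha4-1\Big)\|\xi\|_{\Lambda_k^{-1}}\le v^\top\xi\le\Big(\frac\alpha4+1\Big)^2+L,$$

and $\|\xi\|_{\Lambda_k^{-1}}\le\alpha/2$. Since $\check\theta_k-\theta=\Lambda_k^{-1}(\xi-\Lambda_1\theta)$ and $\|\theta\|_{\Lambda_1}\le1$, episode $k$ is valid. By induction, all episodes are valid.

**Comparison of the matrices.** Fix $v\in\mathcal N$ and consider the episodes of learner $j$ with $\|v\|_{\Lambda_i}\le\alpha$. By (11), $y_i=v^\top X_iv\in[0,1]$. Score such an episode $y_i/3$ if it becomes private and $-y_i$ otherwise.

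The coin is tossed after $y_i$ is determined, and $(e^{y/3}+e^{-y})/2\le1$ on $[0,1]$ by convexity. By Lemma 7, all total scores stay below $L$, except with probability $\delta/(10JH)$. Thus

$$\|v\|^2_{\Sigma_k}\ge\tfrac13\|v\|^2_{\Lambda_k}-L\qquad\text{whenever }v\in\mathcal N\text{ and }\|v\|_{\Lambda_k}\le\alpha.$$

Take any $v_0$ with $\|v_0\|_{\Lambda_k}=\alpha-1$ and approximate it by $v\in\mathcal N$. Since $\alpha\ge100$,

$$\|v_0\|_{\Sigma_k}\ge\sqrt{(\alpha-2)^2/3-\alpha^2/100}-1\ge\alpha/2.$$

Hence $\Lambda_k\preceq4\Sigma_k$. A union bound over $j$ and $h$ completes the proof. ∎

### A.4 Proof of Lemma 4

**Independence.** Give each episode an independent random seed, which determines its trajectory once the policy is chosen. Draw all levels $j_k$ and all coins in advance. Let $\mathcal G_j$ be generated by:

- all levels and coins;
- the seeds of episodes assigned to learners below $j$;
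- the seeds of the private episodes of learner $j$.

The rewards and initial states are fixed in advance. Apart from them, learner $j$ uses only its private data and the data of learner $j-1$. Induction on the level and the episode shows that $\pi_k^j$, $\Lambda_k^j$ and $\check\theta_k^j$ are $\mathcal G_j$-measurable for every $k$. Given $\mathcal G_j$, the handover trajectories of learner $j$ are therefore independent runs of fixed policies.

Fix $h$. Enlarge $\mathcal G_j$ to $\mathcal G$ by revealing the pair $x_i=(s_{i,h},a_{i,h})$ of each of these trajectories. Given $\mathcal G$, their next states are independent with laws $\mathbb P_h(\cdot\mid x_i)$. The matrices $X_i$, $\Sigma_k$ and $\Phi_k(x)$ are $\mathcal G$-measurable. So is the part $\mathcal E_{j,h}$ of $\mathcal E$ that concerns $(j,h)$.

**Concentration.** Condition on $\mathcal G$ and suppose that $\mathcal E_{j,h}$ holds. For a $\mathcal G$-measurable matrix $G$, let $\sigma^2=\operatorname{tr}(G^\top G)$ and write

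$$G\Sigma_k^{1/2}(\hat\theta_k-\theta)=\sum_{\text{handover }i<k}Y_i-G\Sigma_k^{-1/2}\Lambda_1\theta,\qquad Y_i=G\Sigma_k^{-1/2}(z_i-X_i\theta).$$

The last term has norm at most $\sigma$. The $Y_i$ are independent and centered, and (13) gives $\sum_i\mathbb E\|Y_i\|^2\le\sigma^2$. Since $\Sigma_k\succeq\Lambda_k/4\succeq\Lambda_i/4$, (11) gives $\|Y_i\|\le4\sigma/\alpha$. By Lemma 8, for $1\le\ell\le\alpha^2$ and with probability at least $1-2e^{-\ell}$,

$$\|G\Sigma_k^{1/2}(\hat\theta_k-\theta)\|\le\sigma\Big(1+\sqrt{2\ell}+\frac{8\ell}{3\alpha}\Big)\le5.5\,\sigma\sqrt\ell.\tag{14}$$

For learner $j+1$ and $p=\mathbb P_h(\cdot\mid x)$, the left side of (8) equals $\|\hat\theta_k-\theta\|^2_{\Phi_k(x)}$. Moreover, $\operatorname{tr}(\Sigma_k^{-1}\Phi_k(x))\le4t_k(x)$.

**Case 1: $\beta^2=121\,d\ell_0$.** Apply (14) with $G=\mathbf I$ and $\ell=\ell_0$. For all $x$ at once,

$$\|\hat\theta_k-\theta\|^2_{\Phi_k(x)}\le4t_k(x)\|\hat\theta_k-\theta\|^2_{\Sigma_k}\le\beta^2t_k(x).$$

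By a union bound over $j,h,k$, the probability that $\mathcal E$ holds and some pair is bad is at most $\delta/5$.

**Case 2: $\beta^2=121\,\ell$ with $\ell=\ell_0+\ln N$.** Apply (14) with $G=\Phi_k(x)^{1/2}\Sigma_k^{-1/2}$. For each $k,h,x$,

$$\Pr\big[\mathcal E\text{ holds and }(h,x)\text{ is bad in episode }k\big]\le2Je^{-\ell}=\frac{\delta}{5HKN}.$$

If $N=SA$, a union bound finishes the proof.

Otherwise $N=A^H$. Every policy satisfies $q^\pi_{k,h}\le A^hq^{\rm unif}_{k,h}$, where "unif" is the uniform policy. Thus $\sum_x\max_\pi q^\pi_{k,h}(x)\le N$; this sum is the coverability coefficient of [22]. It follows that $\mathbb E[\mathbf 1_{\mathcal E}\sum_k\zeta_k]\le\delta/5$, and Markov's inequality applies. ∎

### A.5 Proof of Lemma 5

Fix $j,k$ and drop $k$. Let $\widetilde Q_h,\widetilde V_h\in[-H,3H]$ be the value functions of $(\widetilde{\mathbb P}^j,\pi^j,g^j)$. Define

$$D_h=(\widetilde{\mathbb P}_h^j-\mathbb P_h)\widetilde V_{h+1},\qquad\mathbb V_h=\mathbb P_h\widetilde V_{h+1}^2-(\mathbb P_h\widetilde V_{h+1})^2.$$

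Then $\widetilde Q_h=g^j_h+D_h+\mathbb P_h\widetilde V_{h+1}$. Writing $\mathbb E$ for expectation along a trajectory of $\pi^j$ under $\mathbb P$, we obtain

$$\mathrm{Err}^j=\mathbb E\sum_h\big(2c_h^j-c_h^{j-1}+D_h\big).\tag{15}$$

We always have $|D_h|\le4H$. Since $\kappa\ge\alpha^2$, we also have $c^j\le\kappa\gamma^j$.

**Widths.** For any learner, let $W(x)=\sum_{s'}w(s'\mid x)$. Cauchy–Schwarz and (13) give

$$W^2\le\Big(\sum_{s'}\frac{w^2}\mu\Big)\Big(\sum_{s'}\mu\Big)\le\alpha^2t\,(1+2W).$$

Considering $W\le1$ and $W>1$ separately yields

$$\min\{W,1\}^2\le3\alpha^2\gamma.\tag{16}$$

**Pairs that are not bad.** Here both $\mathbb P_h$ and $\widetilde{\mathbb P}^j_h$ satisfy the confidence constraints. By (7), their total variation distance is at most $\min\{W^j,1\}$. Hence, by (16) and (5),

$$|D_h|\le4H\min\{W^j,1\}\le1+4H^2\min\{W^j,1\}^2\le1+\kappa\gamma^j.\tag{17}$$

If $c^{j-1}<1$, then $c^{j-1}=\kappa t^{j-1}$, and (16) gives $W^{j-1}\le1/(2H)$. By (13),

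$$\sum_{s'}\mu^{j-1}(s')\big(\widetilde V_{h+1}(s')-\mathbb P_h\widetilde V_{h+1}\big)^2\le\mathbb V_h+2W^{j-1}(4H)^2\le\mathbb V_h+16H.$$

Condition (8) and Cauchy–Schwarz then give

$$D_h\le2\beta\sqrt{t^{j-1}(\mathbb V_h+16H)}\le c^{j-1}+\frac{\beta^2}\kappa(\mathbb V_h+16H).$$

If $c^{j-1}=1$, we use (17) instead. In either case,

$$D_h-c^{j-1}\le\kappa\gamma^j+\frac{\beta^2}\kappa(\mathbb V_h+16H).$$

Substituting into (15) and accounting for the bad pairs,

$$\mathrm{Err}^j\le3\kappa I^j+\frac{\beta^2}\kappa\Big(\mathbb E\sum_h\mathbb V_h+16H^2\Big)+4H\zeta.\tag{18}$$

**Total variance.** Jensen's inequality gives $\mathbb E\widetilde V_h^2\le\mathbb E\widetilde Q_h^2$, and $\widetilde V_{H+1}=0$. Using (17) in the last step,

$$\mathbb E\sum_h\mathbb V_h\le\mathbb E\sum_h\big[\widetilde Q_h^2-(\mathbb P_h\widetilde V_{h+1})^2\big]\le6H\,\mathbb E\sum_h|g^j_h+D_h|\le6H\big(4H+\kappa I^j+4H\zeta\big).$$

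Insert this into (18) and use $\kappa\ge12H^2\beta^2$. ∎

### A.6 Proofs of Theorems 1 and 2

Let $Z_k=\sum_h\gamma^{j_k}_{k,h}(s_{k,h},a_{k,h})$ if episode $k$ is private, and $Z_k=0$ otherwise. Then $Z_k\in[0,H]$, and its mean given the past is $\bar Z_k=\frac12\sum_j\lambda_jI_k^j$.

By (11), each private sample satisfies

$$\gamma_k\le2\ln(1+\gamma_k)\le2\ln\frac{\det\Lambda_{k+1}}{\det\Lambda_k}.$$

Hence (12) gives $\sum_kZ_k\le4JHd\ln M$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp(\sum_k(\bar Z_k/2-Z_k)/H)$ is a supermartingale. By Lemma 7, with probability at least $1-\delta/5$,

$$\sum_k\sum_j\lambda_jI_k^j\le16JHd\ln M+4H\ln(5/\delta)=\mathcal O(dH\iota^2).$$

The difference between $\text{D-Regret}(K)$ and the left side of Lemma 1 is a martingale with increments bounded by $H$. It does not depend on the compared policies. By the Azuma–Hoeffding inequality, it is $\mathcal O(H\sqrt{K\iota})$ with probability at least $1-\delta/5$.

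Combining these two events with Lemmas 1, 4 and 5,

$$\text{D-Regret}(K)-\sum_j\lambda_j\mathrm{Reg}^j\le\mathcal O\Big(\frac{\beta^2H^2K}\kappa+\kappa dH\iota^2+H\sqrt{K\iota}\Big)=\mathcal O\big(\iota\beta\sqrt{dH^3K}+\iota^3d^2H^3\big).$$

Since $\beta^2=\mathcal O(\iota\min\{d,\log N\})$, Theorem 1 follows.

If $N=SA$, no pair is bad on this event, so the true kernel lies in every confidence set. Lemma 2 then gives Theorem 2. ∎

### A.7 Proof of Theorem 3

**(a)** We use hypercube parameters as in [6], divided into blocks as in finite-action bandit lower bounds [12]. In addition, the learner spells each hypercube vertex over several steps.

*Construction.* Set

$$H_0=\lfloor H/4\rfloor,\qquad a_0=\lfloor\log_2A\rfloor,\qquad b=\min\Big\{d-1,\ a_0H_0,\ a_0+\Big\lfloor\log_2\frac S{dH^2}\Big\rfloor\Big\},$$

$$n=\Big\lfloor\frac{d-1}b\Big\rfloor,\qquad m=nH_0,\qquad\Delta=\frac18\sqrt{\frac mK}.$$

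The first transition draws a context $(i,h)$ uniformly from the $m$ elements of $[n]\times\{H_0+1,\dots,2H_0\}$. The actions at steps $h-H_0+1,\dots,h$ spell a vector $u\in\{\pm1\}^b$. Each action supplies at most $a_0$ signs, and the last supplies $\min\{a_0,b\}$. The state records the context, the current step and the signs chosen so far.

At step $h$ the process enters an absorbing good state with probability $\frac12+\langle u,\nu_{h,i}\rangle$, where $\nu_{h,i}\in\{\pm\Delta\}^b$ is unknown. Otherwise it enters an absorbing bad state. The reward is $1$ at the good state and $0$ elsewhere. This uses at most $3+2nH_0^2\,2^{[b-a_0]_+}\le S$ states. The assumption $K\ge d^2H$ ensures $b\Delta\le1/4$.

*Linearity.* Let $\mathbb P^0$ be the kernel with $\nu=0$, and let the first coordinate of $\phi$ be $\mathbb P^0/2$. At a pair that completes $u$ in a context with index $i$, set block $i$ of $\phi$ to $u/(2\sqrt b)$ for the good state and to $-u/(2\sqrt b)$ for the bad state. All other coordinates are zero.

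Take $\theta_h=2(1,\sqrt b\,\nu_{h,1},\dots,\sqrt b\,\nu_{h,n})$, padded with zeros, with $\nu_{h,i}=0$ at the remaining steps. The feature condition in Definition 1 holds. Since $nb^2\Delta^2\le1$, we have $\|\theta_h\|_2\le3$.

*Regret.* Each wrong sign costs $2\Delta(H-h)\ge H\Delta$. Consider two instances that differ in one coordinate of one $\nu_{h,i}$. Their KL divergence over the whole interaction is at most

$$\frac Km\cdot\frac{(2\Delta)^2}{3/16}=\frac13.$$

By Pinsker's inequality, their total variation distance is less than $1/2$.

In each episode this context has probability $1/m$. Given the past and the context, the law of $u$ is the same in both instances. Averaged over the two instances, the context therefore occurs with this sign wrong with probability at least $1/(4m)$. Averaging over all $\nu$, and summing over the $mb$ coordinates and $K$ episodes, gives expected regret at least

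$$\frac{KbH\Delta}4=\frac{bH\sqrt{nH_0K}}{32}=\Omega\big(\sqrt{b\,dH^3K}\big).$$

**(b)** Let the first action select one of two absorbing states. In each episode, an independent fair coin determines which of them pays $1$ per step. Every learner has expected total reward $K(H-1)/2$.

Divide the episodes into $n=1+\lfloor\Gamma/2\rfloor$ nearly equal blocks, and let the comparator select the better state in each block. Then $P_T\le2(n-1)\le\Gamma$. By Khintchine's inequality, its expected advantage is $\Omega(Hn\sqrt{K/n})$. Some fixed outcome of the coins attains at least this average. ∎

### A.8 Proofs of Lemma 6 and Theorem 4

Drop $j$, and let $q_{k,h}=q_{k,h}^{\pi_k^c}$. With $D$ as in A.5, telescoping along the comparator's trajectory gives

$$\mathcal V_k(\mathbb P,\pi_k^c,g_k)-\widetilde V_{k,1}(s_{k,1})=\sum_{h,s,a}q_{k,h}(s,a)\big[4H\rho_{k,h}(s,a)-D_{k,h}(s,a)\big].\tag{19}$$

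On $\mathcal E$, (9) gives $D\ge0$ at pairs that are not bad. The terms in $D$ therefore contribute at most $4H\zeta_k$. For the greedy actor $\rho\le0$, which proves its bound.

For the local actor, fix $(h,s)$. We have $|\rho|\le1$ and $\sum_a\pi_k(a)\rho_k(a)=0$. By (10), the sum of the products $\prod_i(1+\eta\rho_i(a))$ over all existing triples $(a,\eta,\tau)$ is unchanged by an update. Each episode adds $AJ$ new products equal to $1$, so every product is at most $AJK$.

Put $L_A=\ln(AJK)$. Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, every interval $\mathcal I$ of episodes and every action satisfy

$$\sum_{k\in\mathcal I}\rho_k(a)\le\min\Big\{|\mathcal I|,\ \min_\eta\Big(\frac{L_A}\eta+\eta|\mathcal I|\Big)\Big\}\le3\sqrt{L_A|\mathcal I|}.$$

Now fix $(h,s,a)$. For $y>0$, suppose that the set $\{k:q_k>y\}$ has $T(y)$ elements and consists of $n(y)$ maximal intervals. Then

$$\int_0^\infty T(y)\,dy=\sum_kq_k,\qquad\int_0^\infty n(y)\,dy\le q_1+\sum_{k\ge2}|q_k-q_{k-1}|.$$

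Applying the interval bound, and Cauchy–Schwarz twice,

$$\sum_kq_k\rho_k\le3\int_0^\infty\sqrt{L_A\,n(y)T(y)}\,dy\le3\sqrt{L_A\Big(q_1+\sum_{k\ge2}|q_k-q_{k-1}|\Big)\sum_kq_k}.$$

By Cauchy–Schwarz again, the sum over $(h,s,a)$ is at most $3\sqrt{L_A(H+\bar P_T)HK}$. Substituting into (19) proves Lemma 6.

Theorem 4 follows from Lemma 6 and Theorem 1, because $\sum_k\zeta_k\le1$ and $\min\{d,\log N\}=\chi$. ∎

## B Supporting Lemmas

**Lemma 7 (Ville's inequality).** *If $(M_k)$ is a nonnegative supermartingale with $M_0=1$, then $\Pr[\sup_kM_k\ge e^L]\le e^{-L}$.*

**Lemma 8 (Bernstein's inequality in Hilbert space [23]).** *Let $Y_i$ be independent centered vectors in a Euclidean space, with $\|Y_i\|\le R$ and $\sum_i\mathbb E\|Y_i\|^2\le\sigma^2$. For every $\ell>0$,*

$$\Pr\Big[\Big\|\sum_iY_i\Big\|>\sigma\sqrt{2\ell}+\frac{2R\ell}3\Big]\le2e^{-\ell}.$$
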